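# AN ELEMENTARY PROOF OF THE SEMIDEFINITE FORMULATION OF ATOMIC DECOMPOSITION FOR MATRIX PENCILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a theorem of Chao and Vandenberghe, which expresses atomic decomposition over a matrix pencil dictionary as a semidefinite optimization problem. The pencil is arbitrary, and its parameter ranges over a line or circle, or a nonempty closed segment of one. After an endpoint of the segment is moved to infinity, the two matrix constraints reduce to linear conditions on one square matrix. The first condition makes this matrix normal and the second places its eigenvalues in the segment, so the spectral theorem produces the atoms. No matrix completion lemma or simultaneous canonical form is needed. We also determine exactly when the theorem holds for an empty parameter set.

***Index Terms***— Atomic norm, matrix pencil, semidefinite optimization, Kalman-Yakubovich-Popov lemma.

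## 1. INTRODUCTION

Many sparse estimation problems ask for a matrix built from a few elements of a dictionary $\mathcal D\subset\mathbf C^n$, and take the form

$$
\begin{array}{ll}\text{minimize}& f\big(\sum_{k=1}^r a_kx_k^H\big)+\sum_{k=1}^r\|x_k\|_2\\ \text{subject to}& a_k\in\mathcal D,\quad k=1,\dots,r.\end{array}\tag{1}
$$

The minimization is over the atoms $a_k$, the coefficients $x_k\in\mathbf C^m$, and the number of terms $r\ge0$. For the dictionary of complex exponentials, (1) has an exact semidefinite formulation [1, 2]. Chao and Vandenberghe [3, Theorem 2.1] extended this to null vectors of a pencil $\lambda G-F$, with $\lambda$ on a segment of a line or circle.

The difficult step is a matrix factorization, which is quoted in [3] from Pipeleers and Vandenberghe [4] and proved in [5, appendix B]. That argument brings the two Hermitian forms defining the segment to a simultaneous canonical form [6] and distinguishes cases. For a full circle it uses the fact that $PP^H=QQ^H$ implies $P=QT$ with $T$ unitary, as in Rantzer's proof of the Kalman-Yakubovich-Popov lemma [7]. For a proper segment it uses a harder result [8]: if $PQ^H+QP^H=0$ and $PP^H\preceq QQ^H$, then $P=QT$ with $T$ skew-Hermitian and $\|T\|_2\le1$. When $Q$ has a nullspace, the equation $P=QT$ determines only part of $T$, and the rest must be completed without violating the norm bound.

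In this paper we choose coordinates in which the nullspace of $Q$ already yields atoms and contributes nothing to either constraint. On its orthogonal complement $T$ is unique, so there is nothing to complete. The proof uses the intermediate value theorem, a left inverse, and the spectral theorem for normal matrices. The same calculation covers full circles, arcs, and single points.

The closest earlier idea is that of Yang and Xie [9, Theorem 2] for Toeplitz matrices. They subtract an atom at an endpoint, apply the Carathéodory decomposition to the remainder, and locate the frequencies by cancelling a Vandermonde matrix. Representations with a prescribed endpoint are also classical in moment theory [10]. Our contribution is to put the endpoint at infinity, where one cancellation both produces the decomposition and locates its parameters, for any pencil. Separating the nullspace corresponds to separating the multivalued part of a self-adjoint linear relation [11]. A similar splitting, without a frequency restriction, appears in [12, Theorem 4]. Obtaining atoms from the eigenvectors of $T$ follows [7].

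Section 2 defines the dictionary and contains the complete proof. Section 3 works out the construction for an arc and settles the case of an empty parameter set. Section 4 concludes.

## 2. SEMIDEFINITE OPTIMIZATION FORMULATION

### 2.1. Dictionary

Write $\mathbf H^n$ for the Hermitian matrices of order $n$. For $\Lambda\in\mathbf H^2$ and two matrices $P,Q$ of equal size, possibly vectors or scalars, let

$$
g_\Lambda(P,Q)=\Lambda_{11}PP^H+\Lambda_{21}PQ^H+\Lambda_{12}QP^H+\Lambda_{22}QQ^H .
$$

For every matrix $W$ and every orthonormal basis $v_1,\dots,v_s$ of compatible dimensions,

$$
g_\Lambda(WP,WQ)=Wg_\Lambda(P,Q)W^H,\qquad g_\Lambda(P,Q)=\sum_{k=1}^s g_\Lambda(Pv_k,Qv_k).\tag{2}
$$

The second identity holds because $\sum_kv_kv_k^H=I$.

Fix $F,G\in\mathbf C^{p\times n}$ and $\Phi,\Psi\in\mathbf H^2$ with $\det\Phi<0$. The parameter set and the dictionary are

$$
\overline{\mathcal C}=\{(\mu,\nu)\in\mathbf C^2\setminus\{0\}\mid g_\Phi(\mu,\nu)=0,\ g_\Psi(\mu,\nu)\le0\},
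$$

$$
\mathcal D=\{a\in\mathbf C^n\mid \|a\|_2=1,\ \mu Ga=\nu Fa\text{ for some }(\mu,\nu)\in\overline{\mathcal C}\}.\tag{3}
$$

Here $(\mu,\nu)$ are homogeneous coordinates for $\lambda=\mu/\nu$, and $(1,0)$ represents infinity. Since $(\mu,\nu)\neq0$, an equation $\mu Gu=\nu Fu$ means that $Fu=\mu w$ and $Gu=\nu w$ for some vector $w$. In that case

$$
g_\Lambda(Fu,Gu)=g_\Lambda(\mu,\nu)\,ww^H.\tag{4}
$$

### 2.2. Main result

**Theorem 2.1** (Chao and Vandenberghe [3]) *Let $F,G\in\mathbf C^{p\times n}$ and $\Phi,\Psi\in\mathbf H^2$, with $\det\Phi<0$ and $\overline{\mathcal C}$ nonempty. Then problem (1) with the dictionary (3) is equivalent to*

$$
\begin{array}{ll}\text{minimize}& f(Y)+(\operatorname{tr}X+\operatorname{tr}Z)/2\\
\text{subject to}&\Phi_{11}FXF^H+\Phi_{21}FXG^H+\Phi_{12}GXF^H+\Phi_{22}GXG^H=0\\
&\Psi_{11}FXF^H+\Psi_{21}FXG^H+\Psi_{12}GXF^H+\Psi_{22}GXG^H\preceq0\\
&\begin{bmatrix}X&Y\\Y^H&Z\end{bmatrix}\succeq0,\end{array}\tag{5}
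$$

*where $X\in\mathbf H^n$, $Y\in\mathbf C^{n\times m}$, $Z\in\mathbf H^m$. More precisely, from a feasible point of either problem one can construct a feasible point of the other, with $Y=\sum_ka_kx_k^H$ and with no larger objective value.*

In particular, the optimal values agree, and a minimizer of either problem gives a minimizer of the other. Convexity of $f$ makes (5) a convex problem but plays no role in the equivalence. The assumption that $\overline{\mathcal C}$ is nonempty is left unstated in [3] and is made explicitly in [5, §3.1]. Without it the theorem can fail, and §3.2 shows exactly when.

All the difficulty lies in the following form of the factorization in [4, 5], which we prove directly.

**Lemma 2.1** *Suppose $\det\Phi<0$, $\overline{\mathcal C}$ is nonempty, and $P,Q\in\mathbf C^{p\times s}$ satisfy $g_\Phi(P,Q)=0$ and $g_\Psi(P,Q)\preceq0$. Then $\mathbf C^s$ has an orthonormal basis $v_1,\dots,v_s$ such that, for each $k$,*

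$$
\mu_kQv_k=\nu_kPv_k\quad\text{for some }(\mu_k,\nu_k)\in\overline{\mathcal C}.\tag{6}
$$

*Proof.* We first move an endpoint to infinity. The set $S$ of nonzero solutions of $g_\Phi(\mu,\nu)=0$ is connected, because in suitable linear coordinates it is given by $|\mu|=|\nu|>0$. If $\overline{\mathcal C}=S$, replace $\Psi$ by zero, which preserves $\overline{\mathcal C}$ and the hypotheses. Otherwise $g_\Psi$ takes both a nonpositive and a positive value on $S$. Either way, $g_\Psi$ vanishes at a point of $S$. Take a nonsingular $2\times2$ matrix $R$ with this point as its first column, and substitute

$$
\begin{bmatrix}\mu\\\nu\end{bmatrix}=R\begin{bmatrix}\mu'\\\nu'\end{bmatrix},\quad
\begin{bmatrix}P\\Q\end{bmatrix}=(R\otimes I)\begin{bmatrix}P'\\Q'\end{bmatrix},\quad
\Phi'=R^H\Phi R,\quad\Psi'=R^H\Psi R.
$$

The values of both forms are unchanged, and $\mu Q-\nu P=(\det R)(\mu'Q'-\nu'P')$. Dropping the primes, we may therefore assume

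$$
\Phi_{11}=\Psi_{11}=0 .
$$

Then $(1,0)\in\overline{\mathcal C}$, and $\Phi_{12}=\overline{\Phi_{21}}\ne0$ because $\det\Phi<0$.

Next choose any orthonormal basis of the nullspace of $Q$. Its vectors satisfy (6) with the pair $(1,0)$, so we are done if $Q=0$. Otherwise, let the columns of $V$ be an orthonormal basis of the orthogonal complement, and put $P_1=PV$, $Q_1=QV$. Since $\Phi_{11}=\Psi_{11}=0$, null vectors of $Q$ contribute zero to the sum in (2). Hence

$$
g_\Phi(P_1,Q_1)=0,\qquad g_\Psi(P_1,Q_1)\preceq0.\tag{7}
$$

The matrix $Q_1$ has independent columns, so it has a left inverse $L$. Multiplying the equality in (7) on the right by $L^H$ gives

$$
\Phi_{21}P_1+Q_1(\Phi_{12}P_1^HL^H+\Phi_{22}I)=0 .
$$

Thus $P_1=Q_1T$ for a square matrix $T$, namely $T=LP_1$. Multiplying both relations in (7) by $L$ on the left and $L^H$ on the right gives

$$
\Phi_{21}T+\Phi_{12}T^H+\Phi_{22}I=0,\qquad \Psi_{21}T+\Psi_{12}T^H+\Psi_{22}I\preceq0.\tag{8}
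$$

The equality in (8) shows that $T^H$ commutes with $T$. So $T$ has an orthonormal basis of eigenvectors $y_k$, with eigenvalues $\lambda_k$. Multiplying (8) by $y_k^H$ on the left and $y_k$ on the right yields $g_\Phi(\lambda_k,1)=0$ and $g_\Psi(\lambda_k,1)\le0$, that is, $(\lambda_k,1)\in\overline{\mathcal C}$. The vectors $v_k=Vy_k$ satisfy $Pv_k=Q_1Ty_k=\lambda_kQv_k$ and complete the basis. $\square$

The remaining steps are routine. The first direction and the final inequality are as in [3]. Factoring the whole block matrix, as in [5, §3.2], avoids a Schur complement argument.

*Proof of Theorem 2.1.* Both directions use a decomposition

$$
\begin{bmatrix}X&Y\\Y^H&Z\end{bmatrix}=\sum_k\begin{bmatrix}u_k\\z_k\end{bmatrix}\begin{bmatrix}u_k\\z_k\end{bmatrix}^H,\qquad \mu_kGu_k=\nu_kFu_k,\qquad(\mu_k,\nu_k)\in\overline{\mathcal C}.\tag{9}
$$

Given a feasible point of (1), discard the terms with $x_k=0$ and define $X,Y,Z$ by (9), with $u_k=\|x_k\|_2^{1/2}a_k$ and $z_k=\|x_k\|_2^{-1/2}x_k$. The block matrix is positive semidefinite, and summing (4) over $k$ gives the other two constraints in (5). The objective values agree because $Y=\sum_ka_kx_k^H$ and $\operatorname{tr}X=\operatorname{tr}Z=\sum_k\|x_k\|_2$.

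Given a feasible point of (5), write the block matrix as $BB^H$ and let $U$ consist of the first $n$ rows of $B$. Since $X=UU^H$, the first two constraints are the hypotheses of lemma 2.1 for $P=FU$ and $Q=GU$. With the resulting basis, the vectors $(u_k,z_k)=Bv_k$ satisfy (9). For each $k$ with $u_k\ne0$, set $a_k=u_k/\|u_k\|_2\in\mathcal D$ and $x_k=\|u_k\|_2z_k$. Summing over these indices, we obtain $Y=\sum_ka_kx_k^H$ and

$$
\sum_k\|x_k\|_2=\sum_k\|u_k\|_2\|z_k\|_2\le\frac12\sum_k\big(\|u_k\|_2^2+\|z_k\|_2^2\big)\le\frac12(\operatorname{tr}X+\operatorname{tr}Z).\qquad\square
$$

## 3. EXAMPLES

### 3.1. Complex exponentials on an arc

Take $F=[\,0\ \ I_{n-1}]$, $G=[\,I_{n-1}\ \ 0\,]$, $0<\beta<\pi$, and

$$
\Phi=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\Psi=\begin{bmatrix}0&-1\\-1&2\cos\beta\end{bmatrix},\quad R=\begin{bmatrix}\gamma&\bar\gamma\\\bar\gamma&\gamma\end{bmatrix},\quad\gamma=e^{j\beta/2}.
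$$

The atoms are the unit-norm multiples of $h(\lambda)=(1,\lambda,\dots,\lambda^{n-1})$, with $\lambda=e^{j\omega}$ and $|\omega|\le\beta$. For a feasible $X=UU^H$, the transformed matrices in the lemma are, up to a common scalar factor,

$$
P=(\gamma F-\bar\gamma G)U,\qquad Q=(\gamma G-\bar\gamma F)U .
$$

The conditions (8) reduce to $T=T^H\succeq0$. Null vectors of $Q$ correspond to the endpoint $\omega=\beta$. An eigenvalue $\tau\ge0$ of $T$ corresponds to the frequency $\omega\in[-\beta,\beta)$ with

$$
\tan\frac\omega2=\frac{\tau-1}{\tau+1}\tan\frac\beta2 .
$$

For instance, let $n=2$, $\beta=\pi/2$, and

$$
X=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}=\tfrac34h(1)h(1)^H+\tfrac14h(-1)h(-1)^H .
$$

This matrix satisfies both constraints, yet the displayed decomposition uses $\omega=\pi$, which lies outside the arc. An arbitrary decomposition on the circle is therefore not enough. The construction above gives $T=1/2$ and

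$$
X=\tfrac38h(j)h(j)^H+\tfrac58h(\lambda)h(\lambda)^H,\qquad\lambda=(4-3j)/5,
$$

with both frequencies in the arc.

### 3.2. Empty parameter set

The condition $\det\Phi<0$ alone allows $\overline{\mathcal C}$ to be empty, for example when $\Psi=I$. Then only the empty sum is feasible in (1), and the optimal value is $f(0)$.

**Proposition 3.1** *Suppose $\det\Phi<0$ and $\overline{\mathcal C}$ is empty. If $F$ and $G$ have no common nonzero null vector, the conclusion of theorem 2.1 holds. Otherwise there is a convex $f$ for which (1) and (5) have different optimal values.*

*Proof.* Let $X=UU^H$, $Y$, $Z$ be feasible in (5). Apply lemma 2.1 to $FU$ and $GU$, with $\Psi$ replaced by zero. This gives $X=\sum_ku_ku_k^H$ with $Fu_k=\mu_kw_k$ and $Gu_k=\nu_kw_k$, where $(\mu_k,\nu_k)\ne0$ and $g_\Phi(\mu_k,\nu_k)=0$. Since $\overline{\mathcal C}$ is empty, every $g_\Psi(\mu_k,\nu_k)$ is positive. By (4), the second constraint reads $\sum_kg_\Psi(\mu_k,\nu_k)w_kw_k^H\preceq0$, so every $w_k$ is zero.

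If $F$ and $G$ have no common nonzero null vector, it follows that $X=0$ and hence $Y=0$. The objective in (5) is then at least $f(0)$, and the feasible point $X=0$, $Y=0$, $Z=0$ attains this value.

Otherwise choose unit vectors $a$ and $x$ with $Fa=Ga=0$, and let $f(Y)=2\|Y-ax^H\|_F$. Problem (1) has value $2$, whereas $X=aa^H$, $Y=ax^H$, $Z=xx^H$ is feasible in (5) with value $1$. $\square$

## 4. CONCLUSION

Placing a common zero of the two Hermitian forms at infinity reduces the theorem of Chao and Vandenberghe to the diagonalization of a normal matrix. The proof remains constructive and needs no rank or regularity assumption on the pencil. Given a factor of the semidefinite solution, the atoms are obtained from one nullspace computation, one linear system, and one eigenvalue decomposition. Lemma 2.1 does not involve the objective function, so it can also replace the complex factorization step in duality proofs of the generalized Kalman-Yakubovich-Popov lemma [4, 8].

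## 5. REFERENCES

[1] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Transactions on Information Theory*, vol. 59, no. 11, pp. 7465–7490, 2013.

[2] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," 2014, arXiv:1405.6585.

[3] H.-H. Chao and L. Vandenberghe, "Extensions of semidefinite programming methods for atomic decomposition," in *Proceedings of the IEEE International Conference on Acoustics, Speech and Signal Processing*, 2016.

[4] G. Pipeleers and L. Vandenberghe, "Generalized KYP lemma with real data," *IEEE Transactions on Automatic Control*, vol. 56, no. 12, pp. 2942–2946, 2011.

[5] H.-H. Chao and L. Vandenberghe, "Semidefinite representations of gauge functions for structured low-rank matrix decomposition," 2016, arXiv:1604.02500.

[6] T. Iwasaki and S. Hara, "Generalized KYP lemma: unified frequency domain inequalities with design applications," *IEEE Transactions on Automatic Control*, vol. 50, no. 1, pp. 41–59, 2005.

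[7] A. Rantzer, "On the Kalman-Yakubovich-Popov lemma," *Systems and Control Letters*, vol. 28, no. 1, pp. 7–10, 1996.

[8] T. Iwasaki, G. Meinsma, and M. Fu, "Generalized S-procedure and finite frequency KYP lemma," *Mathematical Problems in Engineering*, vol. 6, pp. 305–320, 2000.

[9] Z. Yang and L. Xie, "Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications," 2016, arXiv:1605.02431.

[10] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, 1977.

[11] R. Arens, "Operational calculus of linear relations," *Pacific Journal of Mathematics*, vol. 11, pp. 9–23, 1961.

[12] E. Vladu, A. Megretski, and A. Rantzer, "On integral linear constraints on convex cones," 2026, arXiv:2604.01511.
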